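# Initialization Rank in Matrix Sensing: A Short Proof of the Capture Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari and Zygalakis showed that gradient flow recovers a planted matrix from linear measurements when the initialization has low rank and lies in an explicit "capture neighborhood". We give an elementary proof of their theorem, about one page long, with the same thresholds. It needs no analytic singular value decomposition, Procrustes inequality, singular value perturbation or exit-time argument. Wherever the original proof applies, ours also avoids Łojasiewicz's theorem and shows that convergence is exponential. We then record a companion result that does without the manifold assumption.

## 1 Introduction

Matrix sensing is a standard test case for understanding why overparametrized models generalize [2, 3]. We observe $b=\mathcal A(X^\natural)$, where $\mathcal A$ is linear and $X^\natural$ is positive semidefinite (PSD) and of low rank. We then fit a model $UU^\top$ by gradient flow on the training error $\|\mathcal A(UU^\top)-b\|_2^2$. Many models may fit the data exactly, and the loss does not favor those of low rank.

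When does the flow nevertheless find $X^\natural$? The works [2, 3] study initializations of full rank near the origin. Eftekhari and Zygalakis [1] study initializations of low rank. Their main result [1, Theorem 3.2] guarantees recovery when such an initialization is close enough to the set of factors with zero training error. Its proof takes seven appendices, mostly spent on controlling the rank of $U(t)$ and its distance to that set.

### 1.1 Contributions

We reprove this theorem without tracking that distance. Informally, the argument is:

> *The rank cannot grow, so the training error controls the test error. While the test error is small, the gradient controls the training error, which therefore decays exponentially.*

Three simplifications result.

- The rank bound comes from uniqueness for a linear differential equation. In [1] it comes from differentiating an analytic singular value decomposition.
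- One triangle inequality (Lemma A.2) gives the gradient bound. It replaces the three Procrustes lemmas, the geometric regularity proposition, the exit-time argument and the exclusion of spurious stationary points in [1].
- The limit exists because an exponential is integrable. In [1] its existence comes from Łojasiewicz's theorem.

We also make the "infinitesimal" error of [1] explicit, and show that the conclusion survives when this error is too large for the original proof. That extension is the only place where we invoke a cited theorem.

## 2 Objective and Assumptions

We work in the setting of [1]. Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $\xi>0$ and a matrix $X^\natural\in\mathbb R^{d\times d}$ with

$$0\preceq X^\natural\prec\xi^2I_d. \tag{model}$$

Given symmetric matrices $A_1,\dots,A_m\in\mathbb R^{d\times d}$, put

$$\mathcal A(X):=(\langle A_i,X\rangle)_{i=1}^m,\qquad b:=\mathcal A(X^\natural). \tag{sense}$$

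The adjoint $\mathcal A^*(y)=\sum_i y_iA_i$ takes symmetric values. Let $L$ be the operator norm of $\mathcal A$, from the Frobenius norm to the Euclidean norm.

The gradient flow of $G(U):=\frac18\|\mathcal A(UU^\top)-b\|_2^2$ on $\mathbb R^{d\times p}$ is

$$\dot U=-\tfrac12\,\mathcal A^*\big(\mathcal A(UU^\top)-b\big)\,U,\qquad U(0)=U_0. \tag{flow}$$

Our objective is to show that it converges to a factor of $X^\natural$, up to the error of a low-rank approximation.

The hypotheses involve the rank $r:=\operatorname{rank}(U_0)\ge1$, the compact set

$$\mathcal M_b:=\{V\in\mathbb R^{d\times p}:\ \mathcal A(VV^\top)=b,\ \|V\|\le\xi\}, \tag{manifold}$$

and the constants

$$\alpha:=\min\{\|\mathcal A(Z)\|_2:\ Z=Z^\top,\ \|Z\|_F=1,\ \operatorname{rank}(Z)\le2r\},$$

$$\sigma:=\inf_{V\in\mathcal M_b}\sigma_m\big(\Delta\mapsto\mathcal A(\Delta V^\top)\big),\qquad s:=\inf_{V\in\mathcal M_b}\sigma_{\min}(V),\qquad \tau:=\frac{\sigma s}{4L}.$$

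Here $\sigma_m$ is the $m$th largest singular value and $\sigma_{\min}$ is the smallest nonzero one. In [1], the constants $L,\sigma,s$ are written $\|\mathcal A\|,\sigma_m(\mathcal M_b),\sigma_{\min}(\mathcal M_b)$. Distances to $\mathcal M_b$ are in the Frobenius norm.

## 3 Main Result

The following is [1, Assumption 3.1] in our notation.

**Assumption 3.1.**

(i) We have $m/d\le\operatorname{rank}(X^\natural)\le p$.

(ii) The map $\Delta\mapsto\mathcal A(\Delta V^\top)$ has rank $m$ for all $V$ in a neighborhood of $\mathcal M_b$.

(iii) Restricted injectivity holds, that is, $\alpha>0$.

(iv) The effective rank of $X^\natural$ is at most $r$. That is, some PSD matrix $X_r$ of rank at most $r$ satisfies $\|X^\natural-X_r\|_F\le\epsilon\|X^\natural\|_F$.

(v) We have $\|U_0\|\le\xi$, and at least one of the following holds:

$$\|\mathcal A(U_0U_0^\top)-b\|_2<\alpha\tau, \tag{1a}$$

$$\|U_0U_0^\top-X^\natural\|_F<\frac{\alpha\tau}{L}, \tag{1b}$$

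$$\operatorname{dist}(U_0,\mathcal M_b)<\min\Big(\frac{\sigma}{4L},\ \frac{\alpha\tau}{4\xi L}\Big). \tag{1c}$$

Each of these strict inequalities forces $\tau>0$. In [1], the number $\epsilon$ is an infinitesimal. We allow any $\epsilon\ge0$ and set

$$\eta:=\Big(1+\frac L\alpha\Big)\,\epsilon\,\|X^\natural\|_F .$$

**Theorem 3.2 (Capture theorem).** *Let Assumption 3.1 hold.*

1. *If $\eta\le2\tau$, then (flow) converges exponentially fast to a limit $\overline U$ with*
$$\mathcal A(\overline U\,\overline U^\top)=b,\qquad \|\overline U\,\overline U^\top-X^\natural\|_F\le\eta .$$
2. *Whatever the size of $\epsilon$, (flow) converges to a limit $\overline U$ with*
$$\|\overline U\,\overline U^\top-X^\natural\|_F\le\tfrac32\eta .$$

Thus the limiting test error is zero if $\epsilon=0$ and infinitesimal if $\epsilon$ is, as asserted in [1, Theorem 3.2]. The proof is in Appendix A.

**Remark 3.3 (Proof outline).** The rank bound and restricted injectivity keep the test error below $\tau+\eta$ at all times. The gradient is bounded below by a positive multiple of the residual whenever the test error is below $4\tau$. The gap between these two radii gives exponential decay.

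**Remark 3.4 (The infinitesimal).** The proof in [1] treats $\epsilon$ as negligible against every other constant. Under that convention, part 1 is already the whole theorem.

More precisely, if the $\epsilon$-terms are kept, [1, Appendix E] bounds $\operatorname{dist}(U(t),\mathcal M_b)$ by
$$\frac1s\Big(\frac{\|\mathcal A(U_0U_0^\top)-b\|_2}{\alpha}+\eta\Big),$$
and needs this to be below $\sigma/(2L)=2\tau/s$. This requires $\eta<2\tau$. Part 2 is included because $\tau$ can itself shrink with $\epsilon$; see Section 5.

**Remark 3.5 (Restricted injectivity).** The wording of [1, Assumption 3.1(iii)] mentions PSD matrices. However, its formula for $\alpha$ has no such restriction, and its proof applies $\alpha$ to differences of PSD matrices. We therefore minimize over symmetric matrices. Skew-symmetric matrices must be left out, since $\mathcal A$ annihilates them.

Minimizing over PSD matrices alone would make the theorem false. Take $d=2$, $m=p=1$, $A_1=I_2$, $\xi=2$ and $X^\natural=vv^\top$ for a unit vector $v$. Every unit vector $U_0$ then has zero training error and is stationary.

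## 4 Related Work

Theorem 3.2, apart from the rate and the explicit dependence on $\epsilon$, is due to Eftekhari and Zygalakis [1]. We know of no proof of it other than theirs. We keep their plan of combining a rank bound with restricted injectivity, and estimate (3) below is the opening step of their Appendix E. They also observe a local Polyak–Łojasiewicz inequality, which they use to exclude spurious stationary points.

Deducing exponential convergence from a gradient inequality goes back to Polyak [5]; see [6, 7] for local versions. The invariance of rank under flows of this type is classical [8]. Bi, Zhang and Lavaei [9] prove local linear convergence when the rank is specified exactly. Like us, they follow $\|UU^\top-X^\natural\|_F$ along the trajectory. Their gradient inequality comes from a semidefinite program, under different hypotheses and with a different radius.

The closest precedent for Lemma A.2 is in Elhishi, Roux and d'Aspremont [10, Lemmas 2.2 and 3.2]. For deep asymmetric factorizations, they multiply the gradient by a factor and then replace the product by the target. Lemma A.2 uses the same device. What we add is that, combined with Assumption 3.1(ii) at a single point, it yields exactly the product $\sigma s$ in the thresholds of [1].

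The gradient inequality behind Theorem 5.1 below has Łojasiewicz exponent $3/4$. This exponent is known for overparametrized factorization and sensing [10, 11], and we claim no novelty for it. The path-length argument used there is Łojasiewicz's [4].

## 5 A Capture Theorem Without the Manifold Assumption

This section is not needed for Theorem 3.2. It addresses the fact that Assumption 3.1 is very restrictive.

Suppose first that $\epsilon=0$, and write $X^\natural=VV^\top$, with rank $k\le r$. The space $\{\Delta V^\top+V\Delta^\top:\Delta\in\mathbb R^{d\times p}\}$ has dimension $dk-\binom k2$, and its elements have rank at most $2k$. On this space, (ii) makes $\mathcal A$ surjective and (iii) makes it injective. Hence $m=dk-\binom k2$, which excludes the regime $m\gtrsim rd\log d$ of the Gaussian corollary [1, Theorem 1.2].

To reach that regime, [1] perturbs $X^\natural$ so as to raise its rank. But if $\operatorname{rank}(X^\natural)>r$, then $s^2\le\lambda_{r+1}(X^\natural)\le\epsilon\|X^\natural\|_F$. Since $\sigma\le L\xi$, the radius $\tau$ then tends to zero with $\epsilon$.

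The next result needs neither (ii) nor a perturbation. Its proof is in Appendix B.

**Theorem 5.1 (No manifold assumption).** *Let $X^\natural$ be PSD with $1\le\operatorname{rank}(X^\natural)\le r$, and let $\lambda$ be its smallest nonzero eigenvalue. Suppose that $\alpha>0$ and*
$$\|\mathcal A(U_0U_0^\top)-b\|_2<\frac{\alpha^2\lambda}{L}.$$
*Then (flow) converges to a limit $\overline U$ with $\overline U\,\overline U^\top=X^\natural$, and $\|U(t)U(t)^\top-X^\natural\|_F=O(1/t)$.*

In particular, whenever the Gaussian operator of [1, Theorem 1.2] has restricted injectivity, the conclusion of that corollary holds with an explicit positive threshold.

## Appendix A. Proof of Theorem 3.2

For $U\in\mathbb R^{d\times p}$, write
$$X:=UU^\top,\qquad e:=\mathcal A(X)-b,\qquad S:=\mathcal A^*(e).$$
Then $\|S\|_F\le L\|e\|_2$, and (flow) reads $\dot U=-\frac12SU$. Along the flow,

$$\frac{d}{dt}\|e\|_2^2=4\langle SU,\dot U\rangle=-2\|SU\|_F^2\le0. \tag{2}$$

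**Lemma A.1 (Training error controls test error).** *Under Assumption 3.1(iii)–(iv), the flow exists for all $t\ge0$ and $B:=\sup_t\|U(t)\|$ is finite. Moreover, $\operatorname{rank}(U(t))\le r$ and*

$$\|X(t)-X^\natural\|_F\le\frac{\|e(t)\|_2}{\alpha}+\eta. \tag{3}$$

*Proof.* Work on the maximal interval of existence. If $U_0z=0$, then $y(t):=U(t)z$ solves the linear equation $\dot y=-\frac12S(t)y$ with $y(0)=0$, so $y\equiv0$. Hence $\operatorname{rank}(U(t))\le r$, and $X-X_r$ has rank at most $2r$. Therefore
$$\alpha\|X-X_r\|_F\le\|\mathcal A(X-X_r)\|_2\le\|e\|_2+L\|X^\natural-X_r\|_F,$$
and the triangle inequality gives (3). By (2) and (3), $\|U\|^2\le\|X\|_F$ stays bounded, so the solution is global. ∎

**Lemma A.2 (Gradient controls training error).** *For all $U\in\mathbb R^{d\times p}$ and $V\in\mathcal M_b$,*

$$\|U\|\,\|SU\|_F\ \ge\ L\big(4\tau-\|X-VV^\top\|_F\big)\,\|e\|_2. \tag{4}$$

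*Proof.* The adjoint of $\Delta\mapsto\mathcal A(\Delta V^\top)$ is $y\mapsto\mathcal A^*(y)V$, so $\|SV\|_F\ge\sigma\|e\|_2$. The nonzero eigenvalues of $VV^\top$ are at least $s^2$, so $(VV^\top)^2\succeq s^2VV^\top$ and hence $\|SVV^\top\|_F\ge s\|SV\|_F$. Now write $SVV^\top=(SU)U^\top-S(X-VV^\top)$ to get
$$\sigma s\,\|e\|_2\le\|SVV^\top\|_F\le\|U\|\,\|SU\|_F+L\|e\|_2\,\|X-VV^\top\|_F .$$
Since $\sigma s=4L\tau$, this is (4). ∎

*Proof of Theorem 3.2.* By (model) and (i), $X^\natural=V^\natural V^{\natural\top}$ for some $V^\natural\in\mathcal M_b$.

We first reduce to (1a). Under (1b) or (1c), there is $V\in\mathcal M_b$ with

$$\|X(0)-VV^\top\|_F<\alpha\tau/L. \tag{5}$$

For (1b), take $V=V^\natural$. For (1c), take a point $V\in\mathcal M_b$ nearest to $U_0$ and use
$$\|U_0U_0^\top-VV^\top\|_F\le(\|U_0\|+\|V\|)\,\|U_0-V\|_F\le2\xi\|U_0-V\|_F .$$
Since $e(0)=\mathcal A(X(0)-VV^\top)$, (5) implies (1a). So in every case $\|e(0)\|_2<\alpha\tau$, and (2) and (3) give

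$$\|X(t)-X^\natural\|_F<\tau+\eta\qquad\text{for all }t\ge0. \tag{6}$$

*Part 1.* If $\eta\le2\tau$, the right side of (6) is at most $3\tau$. Lemma A.2 with $V=V^\natural$ then gives $\|SU\|_F\ge c\|e\|_2$ along the flow, where $c:=L\tau/B>0$. By (2),
$$\|e(t)\|_2\le\|e(0)\|_2\exp(-c^2t).$$
The speed $\|\dot U\|_F\le\frac12LB\|e\|_2$ thus decays exponentially. Hence $U(t)$ converges exponentially fast to a limit $\overline U$, at which $e=0$. Letting $t\to\infty$ in (3) gives $\|\overline U\,\overline U^\top-X^\natural\|_F\le\eta$.

*Part 2.* It remains to treat $\eta>2\tau$. Then (6) already gives $\|X(t)-X^\natural\|_F<\frac32\eta$ for all $t$. Łojasiewicz's theorem [4] states that every bounded solution on $[0,\infty)$ of the gradient flow of a real-analytic function on $\mathbb R^n$ converges. It applies because $G$ is a polynomial and $B<\infty$. ∎

**Remark A.3 (Conditions (1b) and (1c)).** Under either of these conditions, the argument for part 1 works for every $\epsilon$, so [4] is not needed at all. Indeed, $X(t)-X(0)$ has rank at most $2r$, so
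$$\|X(t)-X(0)\|_F\le\|e(t)-e(0)\|_2/\alpha<2\tau .$$
With (5) and $\alpha\le L$, this gives $\|X(t)-VV^\top\|_F<3\tau$. Now apply Lemma A.2 with this $V$ in place of $V^\natural$.

## Appendix B. Proof of Theorem 5.1

Keep the notation of Appendix A and put $E:=X-X^\natural$. Lemma A.1 with $\epsilon=0$ gives $\|U\|\le B$ and $\|E\|_F\le\|e\|_2/\alpha$.

Let $Y$ be the pseudoinverse of $X^\natural$, so that $\|Y\|=1/\lambda$. Let $P:=X^\natural Y=YX^\natural$ be the orthogonal projector onto the range of $X^\natural$. Set
$$D:=(I_d-P+EY)U=(I_d-2P+XY)U .$$
Expanding both sides shows that
$$E+EYE=X-PX-XP+XYX=\tfrac12(DU^\top+UD^\top).$$
Taking the inner product with the symmetric matrix $S$, and using $\langle S,E\rangle=\|e\|_2^2$, we obtain

$$\|e\|_2^2+\langle S,EYE\rangle=\langle SU,D\rangle. \tag{7}$$

By hypothesis, $\theta:=L\|e(0)\|_2/(\alpha^2\lambda)<1$. Since $\|e\|_2$ does not increase,
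$$|\langle S,EYE\rangle|\le L\|e\|_2\,\|E\|_F^2/\lambda\le\theta\|e\|_2^2 .$$
To bound $D$, note that $(I_d-P)X^\natural=0$. Thus
$$\|(I_d-P)U\|_F^2=\langle I_d-P,E\rangle\le\sqrt d\,\|E\|_F,\qquad \|EYU\|_F\le B\|E\|_F/\lambda .$$
As $\alpha\|E\|_F\le\|e\|_2\le\|e(0)\|_2$, it follows that $\|D\|_F\le C\|e\|_2^{1/2}$ for some $C>0$ independent of $t$. Substituting both bounds into (7) gives
$$\|SU\|_F\ge\kappa\|e\|_2^{3/2},\qquad \kappa:=(1-\theta)/C>0 .$$

If $e$ vanishes at some time, then $E=0$ and the flow is constant from then on. Otherwise, (2) yields
$$\frac{d}{dt}\|e\|_2^{1/2}=-\frac{\|SU\|_F^2}{2\|e\|_2^{3/2}}\le-\kappa\|\dot U\|_F,
\qquad
\frac{d}{dt}\|e\|_2^{-1}=\frac{\|SU\|_F^2}{\|e\|_2^{3}}\ge\kappa^2 .$$
By the first inequality, the trajectory has length at most $\|e(0)\|_2^{1/2}/\kappa$, so it converges. By the second, $\|E(t)\|_F\le\|e(t)\|_2/\alpha\le1/(\alpha\kappa^2t)$. ∎
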